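# Detecting Sufficiently Scattered Communities with Bounded Overlap: Two Memberships Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping communities in the mixed-membership stochastic blockmodel can be recovered efficiently when each has a pure node. Under the much weaker sufficiently scattered condition they are still identified, but by a non-convex volume criterion. We ask how many communities a node may belong to before recovery becomes intractable. The answer is two. If the memberships are sufficiently scattered and every extreme node belongs to at most two communities, a deterministic algorithm recovers them from the exact graph moment in polynomial time. It needs no randomness in the memberships, no general position and no margin. With three communities per node, polynomial-time recovery would imply NP = RP, even when all memberships are fractions with polynomially bounded denominators. The algorithm finds a chain of faces of the unknown simplex by linear algebra, and this chain turns volume minimization into a tractable convex program.

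## 1. Introduction

In many networks a node divides its activity among a few communities, although the total number of communities is large. Researchers, for instance, rarely publish in more than a handful of fields. Identifiability theory accommodates such networks even if no node is confined to one community. Worst-case algorithmic guarantees have remained much closer to the pure-node assumption. This paper determines how far they can be extended in terms of the number of memberships per node.

### 1.1. MMSB and sufficiently scattered memberships

In the mixed-membership stochastic blockmodel (MMSB) of Airoldi et al. (2008), node $u$ has a membership vector $m_u$ in the probability simplex of $\mathbb R^k$. Nodes $u,v$ are linked independently with probability $m_u^\top Bm_v$.

Huang & Fu (2019) split the network into $n$ nodes of interest, $k-1$ reference nodes and a remainder $\mathcal S_0$. Their moment $\widehat Y_{vu}$ is the fraction of $\mathcal S_0$ linked to both reference node $v$ and node $u$. Its expectation factors as $Y=\Xi M$, where the $k\times n$ matrix $M$ holds the memberships of interest. Appending a row of ones to $Y$ and to $\Xi$ gives

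$$\widetilde Y=\widetilde\Xi M. \tag{1}$$

As they do, we assume that $\widetilde\Xi$ is nonsingular. The *recovery problem* is to compute $M$, up to a row permutation, from a rational $Y$. The number $k$ is part of the input, and time is counted in bit operations.

We use the identifiability condition of Huang et al. (2014) in its dual form; see Gillis & Luce (2024). Put $g(a)=\mathbf 1^\top a-\|a\|$, with the Euclidean norm.

**Definition 1 (sufficiently scattered).** $M$ is *sufficiently scattered* if $M^\top a\ge0$ implies $g(a)\ge0$, with equality only when $a$ is a nonnegative multiple of a coordinate vector.

**Theorem 1** (Fu et al., 2015; Lin et al., 2015; Huang & Fu, 2019). *If $M$ is sufficiently scattered, then $\operatorname{conv}(\Xi)$ is the unique simplex of minimum volume containing the columns of $Y$.*

### 1.2. Algorithms beyond pure nodes

With a pure node in every community, recovery takes polynomial time (Arora et al., 2012; Mao et al., 2017). The CD-MVSI algorithm of Huang & Fu (2019) then succeeds in one sweep. Without pure nodes, its guarantee is convergence to a stationary point.

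Other methods need further assumptions or can take exponential time. Lin et al. (2018) recover the simplex from the largest ellipsoid inscribed in $\operatorname{conv}(Y)$, after enumerating all facets of that polytope. Ge & Zou (2015) run in polynomial time, but require general position and faces containing redundant data points, such as three nodes on one edge. Majmudar & Vavasis (2020) use the nearly pure nodes produced by Dirichlet sampling. Barbarino et al. (2025) prove that the global volume minimizer is robust to noise, without addressing how to find it.

Finding a smallest enclosing simplex is NP-hard in general (Packer, 2002). So are exact nonnegative factorization (Vavasis, 2009) and a sparse separable variant (Nadisic et al., 2020). These reductions do not supply sufficiently scattered instances.

Matrices with two nonzeros per column are studied in matroid theory as frame matrices (Zaslavsky, 1991; Musitelli, 2008; Geelen et al., 2018). We borrow the structure of their circuits. Recognition problems in that literature ask for *some* sparse representation, which is insufficient here, as Example 1 shows.

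### 1.3. This paper

We prove a dichotomy for sufficiently scattered memberships. Recovery takes polynomial time with two communities per node (Theorem 3), and is NP-hard under randomized reductions with three (Theorem 4). To our knowledge, neither statement was previously known.

The algorithm rests on Theorem 2, which holds for any number of memberships. It replaces the facet enumeration of Lin et al. (2018) by a chain of faces, with a short list of candidates at each step.

Like Theorem 1, our results concern the exact moment. Corollary 1 covers sampled networks when that moment has bounded denominators. We do not prove stability under general noise.

## 2. Overlap as a Measure of Mixing

Nodes that are convex combinations of other nodes have no effect on Definition 1. We therefore count memberships only at extreme nodes.

**Definition 2 (overlap).** The *overlap* of $M$ is the largest number of nonzero entries in a vertex of $\operatorname{conv}(M)$.

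For sufficiently scattered $M$, overlap one is exactly the pure-node assumption. Two examples show what changes at overlap two.

**Example 1.** Let the columns of $M$ be the six permutations of $(3/4,1/4,0)$. The cone $\{a:M^\top a\ge0\}$ is generated by the coordinate vectors and the three permutations of $(-1,3,3)/5$. Since $5>\sqrt{19}$, the matrix is sufficiently scattered.

The last three generators define a second enclosing triangle. In it the memberships are the permutations of $(0,2/5,3/5)$, so this wrong answer also has overlap two. It is moreover a fixed point of CD-MVSI. Each update of that algorithm maximizes a barycentric coordinate relative to the current three generators, and the true generators have coordinates $(-1/2,3/4,3/4)$ in some order, all below one.

**Example 2.** Take communities $0$ and $i_t,j_t$ for $t=1,\dots,m$, and the $3m+1$ nodes

$$e_0,\qquad e_{j_t},\qquad (3e_{i_t}+e_0)/4,\qquad (3e_{i_t}+e_{j_t})/4 .$$

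For each nonempty $S\subseteq\{1,\dots,m\}$, the vector $a_S=3e_0+\sum_{t\in S}(3e_{j_t}-e_{i_t})$ satisfies $M^\top a_S\ge0$ with $k-1$ independent equalities. Any $a$ with $M^\top a\ge0$ is a nonnegative combination of coordinate vectors and the $a_S$, with $S$ ranging over the level sets of its negative part. Also $g(a_S)=2|S|+3-\sqrt{10|S|+9}>0$. Thus $M$ is sufficiently scattered, while $\operatorname{conv}(M)$ has more than $2^m$ facets.

From now on we identify the *nodes* with the columns $y_u$ of $\widetilde Y$, and call the columns $\xi_j$ of $\widetilde\Xi$ the *vertices*. Let $r_j^\top$ be the rows of $\widetilde\Xi^{-1}$. Then $M_{ju}=r_j^\top y_u$ and $\sum_jr_j=e_k$. A vector $p$ *meets* community $j$ if $r_j^\top p\ne0$, and *avoids* it otherwise.

**Lemma 1.** *If $M$ is sufficiently scattered, it has rank $k$, and the nodes avoiding $j$ span $r_j^\perp$. All $r_j$ and $\xi_j$ are rational, with bit length polynomial in that of $Y$.*

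All proofs are in the supplementary material below.

## 3. Recovery from Convex Geometry

### 3.1. Geometric interpretation

Call a subspace spanned by a set of vertices a *community subspace*. It corresponds to a face of the true simplex. Suppose that we know a chain of community subspaces

$$0=F_0\subset F_1\subset\dots\subset F_s=\mathbb R^k,$$

but not the vertices spanning them. Let $J_l=\{j:\xi_j\in F_l\setminus F_{l-1}\}$.

**Definition 3 (listed chain).** A *listed chain* is such a chain together with, for each $l$, a list of hyperplanes of $F_l$ that contain $F_{l-1}$. The list must include $F_l\cap r_j^\perp$ for every $j\in J_l$, and may include any number of wrong candidates.

Let the columns of a rational matrix $W_l$ complete a basis of $F_{l-1}$ to a basis of $F_l$. In these coordinates, represent each listed hyperplane by two opposite normal vectors $\pm v$. For each such $v$ define

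$$\mathcal X_{l,v}=\{x:\ \widetilde Y^\top x\ge0,\ \ x\perp F_{l-1},\ \ W_l^\top x=v\}.$$

This polyhedron may contain exponentially many facet normals of the data, yet one linear program optimizes over all of them. We use it in the following convex problem:

$$\begin{aligned}
\underset{c,\ Q_1,\dots,Q_s\succeq0}{\text{maximize}}\quad&\Big(\prod_l\det Q_l\Big)^{1/k}\\
\text{subject to}\quad&c\in\operatorname{cone}(\widetilde Y),\qquad e_k^\top c\le k,\\
&\|Q_lv\|\le x^\top c\quad\text{for all } l,\ v \text{ and } x\in\mathcal X_{l,v}.
\end{aligned}\tag{2}$$

Problem (2) is a block version of the inscribed ellipsoid problem. Each step of the chain has its own ellipsoid, and the steps are coupled through the center $c$.

### 3.2. Exact recovery

**Theorem 2.** *Let $M$ be sufficiently scattered. For every listed chain, Problem (2) has a unique solution, in which $c=\sum_j\xi_j$. Given $Y$ and the listed chain, $M$ can be computed exactly in polynomial time.*

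It remains to find a listed chain of polynomial size.

## 4. Algorithm

Suppose that the overlap is at most two. Call a nonzero vector *thin* if it meets at most two communities. After discarding non-extreme nodes, all nodes are thin. They form the edges and loops of an unknown *overlap graph* on the communities. Its components can be detected and treated separately.

Let $F=\operatorname{span}\{\xi_j:j\in T\}$. A set $C$ of thin vectors is a *circuit modulo $F$* if its images in $\mathbb R^k/F$ are minimally dependent. Up to scale, exactly one nontrivial combination of its members then lies in $F$. We call this vector the *trace* of $C$, and call $C$ an *ear* of $F$ if the trace is nonzero. A single thin vector in $F$ counts as an ear.

The next lemma certifies community subspaces without knowledge of the vertices. It is a form of the classical description of circuits in frame matroids (Zaslavsky, 1991).

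**Lemma 2.** *Let $C$ be a circuit modulo $F$.*

1. *At most two pairs $(p,j)\in C\times T$ have $p$ meeting $j$. No community is met by more than four members of $C$.*
2. *If $C$ is an ear, then $F+\operatorname{span}C$ is spanned by $F$ and the vertices of the communities that $C$ meets. Its trace is thin, and meets exactly the communities of $T$ that $C$ meets.*

*Furthermore, a plane, meaning a two-dimensional subspace, that contains four pairwise non-proportional thin vectors is a community subspace.*

We build the chain downward, from $\mathbb R^k$ to a *seed* community subspace $E$. In passing to a smaller subspace, we replace the vectors outside it by traces. For example, vectors on the pairs $\{i,t\}$ and $\{t,j\}$ combine into one on $\{i,j\}$. These traces supply the candidate hyperplanes at later steps.

As in Fourier–Motzkin elimination, the number of vectors could grow very quickly. Here that growth helps us. Once there are more than $3\binom k2$ directions outside $E$, four lie in a plane. This plane reveals a vertex, and we restart with more of the chain known.

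---

**Algorithm 1** Community detection via ear elimination

**Input:** $\widetilde Y$

1. Discard repeated and non-extreme nodes, and split the rest into components.
2. For each component, and each candidate seed $E$ from Lemma 5:
   - a. Set $F$ to the whole space and $\mathcal P$ to the set of nodes.
   - b. While $F\ne E$ and no four members of $\mathcal P\setminus E$ lie in a plane:
     - starting from $E$, add ears from $\mathcal P$ to reach a proper subspace $F'\subset F$ that no further ear enlarges without reaching $F$;
     - list hyperplanes for $F'\subset F$;
     - replace $\mathcal P$ by traces in $F'$, and $F$ by $F'$.
   - c. If a plane $K$ was found, locate a vertex in it. Replace $E$ by $K$ the first time and by $E+K$ afterwards, and return to step a.
   - d. Solve (2) for the resulting chain to obtain a candidate simplex.
3. In each component, keep the enclosing candidate of least volume.

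**Return** $\widetilde\Xi^{-1}\widetilde Y$.

---

Section C specifies each step.

**Theorem 3.** *If $M$ is sufficiently scattered and has overlap at most two, Algorithm 1 recovers $M$ exactly, up to a row permutation, in deterministic polynomial time.*

**Corollary 1.** *Suppose in addition that the memberships in $\mathcal S_0$ are i.i.d., and that each entry of $Y=\mathrm E[\widehat Y]$ has denominator at most a known $q$. If $|\mathcal S_0|\ge2q^4\log(2nk/\eta)$, then $M$ is recovered exactly from the sampled network in polynomial time, with probability at least $1-\eta$.*

## 5. Hardness

Lemma 2 has no counterpart at overlap three, since equations with three terms can express any linear system. This obstruction applies to every algorithm.

**Theorem 4.** *Unless NP = RP, no randomized polynomial-time algorithm recovers every sufficiently scattered $M$ of overlap at most three. This holds even if every column has at most three nonzeros and all entries have denominators polynomial in $k$.*

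The reduction hides a satisfying assignment in a small, nearly orthogonal transformation of a few *hub* communities. Auxiliary communities express the constraints, three terms at a time. The main task is to make the result sufficiently scattered, which we achieve by replicating the auxiliary communities. Replication preserves their contribution to $\mathbf 1^\top a$ and makes their contribution to $\|a\|$ negligible.

Knowing the entire matrix $M^\top BM$ does not remove the hardness. From any instance one can form

$$\tfrac12\mathbf 1\mathbf 1^\top+\epsilon Y^\top Y=M^\top BM,\qquad B=\tfrac12\mathbf 1\mathbf 1^\top+\epsilon\,\Xi^\top\Xi .$$

This $B$ is positive definite. By Lemma 1, its entries lie in $[0,1]$ for a computable $\epsilon>0$ of polynomial bit length.

## 6. Conclusion

For sufficiently scattered memberships, efficient worst-case recovery extends exactly one step beyond pure nodes, assuming NP ≠ RP. At overlap two, linear dependences expose enough faces of the simplex to make recovery convex. At overlap three, the communities remain identifiable but can encode satisfiability. Our algorithm uses exact rank tests and its running time has a large exponent. Whether overlap two admits a practical algorithm that tolerates general noise remains open.

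## References

Airoldi, E. M., Blei, D. M., Fienberg, S. E., and Xing, E. P. Mixed membership stochastic blockmodels. *JMLR*, 9, 2008.

Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization—provably. In *STOC*, 2012.

Barbarino, G., Gillis, N., and Saha, S. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

Fu, X., Ma, W.-K., Huang, K., and Sidiropoulos, N. D. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. *IEEE Trans. Signal Processing*, 63(9), 2015.

Ge, R. and Zou, J. Intersecting faces: Non-negative matrix factorization with new guarantees. In *ICML*, 2015.

Geelen, J., Gerards, B., and Whittle, G. Quasi-graphic matroids. arXiv:1512.03005, revised 2018.

Gillis, N. and Luce, R. Checking the sufficiently scattered condition using a global non-convex optimization software. arXiv:2402.06019, 2024.

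Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Huang, K. and Fu, X. Detecting overlapping and correlated communities without pure nodes: Identifiability and algorithm. In *ICML*, 2019.

Huang, K., Sidiropoulos, N. D., and Swami, A. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. *IEEE Trans. Signal Processing*, 62(1), 2014.

Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y., and Ambikapathi, A. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. *IEEE Trans. Geoscience and Remote Sensing*, 53(10), 2015.

Lin, C.-H., Wu, R., Ma, W.-K., Chi, C.-Y., and Wang, Y. Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization. *SIAM J. Imaging Sciences*, 11(2), 2018.

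Majmudar, J. and Vavasis, S. Provable overlapping community detection in weighted graphs. arXiv:2004.07150, 2020.

Mao, X., Sarkar, P., and Chakrabarti, D. On mixed memberships and symmetric nonnegative matrix factorizations. In *ICML*, 2017.

Musitelli, A. Recognition of generalized network matrices. arXiv:0807.3541, 2008.

Nadisic, N., Vandaele, A., Cohen, J. E., and Gillis, N. Sparse separable nonnegative matrix factorization. arXiv:2006.07553, 2020.

Oxley, J. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.

Packer, A. NP-hardness of largest contained and smallest containing simplices for V- and H-polytopes. *Discrete and Computational Geometry*, 28(3), 2002.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

Vavasis, S. A. On the complexity of nonnegative matrix factorization. *SIAM J. Optimization*, 20(3), 2009.

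Zaslavsky, T. Biased graphs. II. The three matroids. *J. Combinatorial Theory, Series B*, 51, 1991.

# Supplementary Material

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** If $M^\top a=0$, then $0\le g(a)+g(-a)=-2\|a\|$. So the rank is $k$.

Suppose that $a$ is not a multiple of $e_j$ and is orthogonal to every column with $M_{ju}=0$. For small $\epsilon>0$ we have $M^\top(e_j\pm\epsilon a)\ge0$. The strict triangle inequality gives $g(e_j+\epsilon a)+g(e_j-\epsilon a)<0$, a contradiction. Hence the nodes avoiding $j$ span $r_j^\perp$.

The direction of each $r_j$ is thus determined by $k-1$ nodes, and the scales by $\sum_jr_j=e_k$. Cramer's rule bounds the bit lengths. ∎

**Proof of Lemma 2.** Let $m=|C|$, and let $J$ be the set of communities outside $T$ met by $C$. Let $b$ count the pairs $(p,j)\in C\times T$ with $p$ meeting $j$.

Every coefficient in the dependence is nonzero, so each community of $J$ is met at least twice. The rank of $C$ modulo $F$ is $m-1\le|J|$. Counting incidences gives

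$$2(m-1)+b\le2|J|+b\le2m .$$

Thus $b\le2$. At most two incidences remain after assigning two to each community of $J$, which proves part 1.

For an ear, $b\ge1$, so $|J|=m-1$. This gives the assertion about $F+\operatorname{span}C$. If $C$ meets two communities of $T$, it meets each once, and neither cancels in the trace. If it meets only one, the nonzero trace must meet that one.

Finally, suppose that the vectors of a plane together meet $t$ communities. Each of these is avoided by only one direction in the plane. Four thin directions therefore give $3t\le8$, so $t=2$. ∎

## B. Proof of Theorem 2

Let $R_l$ be the nonsingular matrix with columns $W_l^\top r_j$ for $j\in J_l$. Put

$$c^\natural=\sum_j\xi_j,\qquad Q_l^\natural=(R_lR_l^\top)^{-1/2}.$$

**Feasibility.** Write $x=\sum_ja_jr_j$. Then $\widetilde Y^\top x=M^\top a$ and $x^\top c^\natural=\mathbf 1^\top a$. Definition 1 and Farkas' lemma give $c^\natural\in\operatorname{cone}(\widetilde Y)$, and $e_k^\top c^\natural=k$.

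If $x\in\mathcal X_{l,v}$, then $a$ vanishes on the earlier sets $J_1,\dots,J_{l-1}$, while the $r_j$ of later sets are orthogonal to $F_l$. So $v=R_la_{J_l}$. Since $Q_l^\natural R_l$ is orthogonal,

$$\|Q_l^\natural v\|=\|a_{J_l}\|\le\|a\|\le\mathbf 1^\top a=x^\top c^\natural. \tag{3}$$

Equality holds throughout exactly when $x$ is a positive multiple of some $r_j$ with $j\in J_l$.

**Optimality.** Take any feasible point, and set $t_j=r_j^\top c\ge0$. Then $\sum_jt_j\le k$. For $j\in J_l$, a positive multiple of $r_j$ lies in some $\mathcal X_{l,v}$. The corresponding column of $V_l=Q_lR_l$ therefore has norm at most $t_j$. Hadamard's inequality and the AM–GM inequality give

$$\prod_l|\det V_l|\le\prod_jt_j\le1. \tag{4}$$

Equality requires every $t_j=1$ and every $V_l$ orthogonal. That means $c=c^\natural$ and $Q_l=Q_l^\natural$.

**Approximate solution.** The ellipsoid method maximizes an efficiently computable concave function over a convex body, to accuracy $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$. It needs a polynomial-time membership test and known inner and outer balls of radii $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ (Grötschel et al., 1988, Chapter 4).

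Membership in our feasible set reduces to semidefiniteness tests and linear programs, one for $c$ and one for each $(l,v)$. The bounds $0\le t_j\le k$ give the outer ball. For the inner ball, let $c_0$ be the mean of the nodes. Whenever $\widetilde Y^\top x\ge0$,

$$x^\top c_0=\|\widetilde Y^\top x\|_1/n\ge2^{-\mathrm{poly}}\|x\| .$$

For $k\ge2$, the feasible set therefore contains a ball of radius $2^{-\mathrm{poly}}$ around $c=c_0$, $Q_l=2^{-\mathrm{poly}}I$. The case $k=1$ is trivial.

**Exact solution.** Suppose that the left side of (4) is at least $1-\epsilon$, with $\epsilon$ small. Then $\sum_j(t_j-1-\log t_j)\le2\epsilon$, so $t_j=1+O(\sqrt\epsilon)$. Each column norm of $V_l$ is at least $(1-\epsilon)t_j$. The sine of the angle between any two of its columns is at least $1-\epsilon$. Hence $V_l^\top V_l=I+O(\sqrt\epsilon)$ entrywise.

It follows that $c$ and $Q_l^2$ are within $2^{\mathrm{poly}}\sqrt\epsilon$ of $c^\natural$ and $(R_lR_l^\top)^{-1}$. These are rational of polynomial bit length by Lemma 1. With $\epsilon=2^{-\mathrm{poly}}$, continued fractions recover them exactly.

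Now minimize $x^\top c^\natural$ over each nonempty $\mathcal X_{l,v}$. Keep the minimizer if

$$(x^\top c^\natural)^2=v^\top(R_lR_l^\top)^{-1}v .$$

By the equality case of (3), the vectors kept are positive multiples of the $r_j$, and every $j$ occurs. Scaling to $x^\top c^\natural=1$ gives $\widetilde\Xi^{-1}$, and hence $M$. ∎

## C. Proofs of Theorem 3 and Corollary 1

We use two standard facts about a finite set $\mathcal Q$ of vectors (Oxley, 2011, Chapters 1 and 4). Choose a maximal subset that is independent modulo $F$. Each other vector closes one *fundamental circuit* with it.

- **(F1)** The traces of the fundamental circuits span $F\cap\operatorname{span}\mathcal Q$. In particular, we can find an ear in $\mathcal Q$ whenever this intersection is nonzero.
- **(F2)** Being equal or lying on a common circuit is an equivalence relation. Its classes are obtained by merging intersecting fundamental circuits, and their spans form a direct sum modulo $F$. To find a circuit through two equivalent vectors, delete other vectors for as long as the two remain equivalent.

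We also note that a path of thin vectors, with its interior outside $T$, is a circuit modulo $F$ if each end either enters $T$ or is a loop. Such a path has one more member than it has communities outside $T$. Each of those communities ties together the coefficients of two consecutive members.

### C.1. Reduction to a connected overlap graph

Linear programming removes the non-extreme nodes. We claim that the classes in (F2), for $F=0$, are the components of the overlap graph.

A circuit lies within one component, by minimality. Conversely, let two nodes meet community $j$. Consider the linear functional that equals $r_j^\top$ on the class of the first node and vanishes on the other classes. It is nonzero and vanishes on all nodes avoiding $j$. By Lemma 1 it is a multiple of $r_j^\top$. It is therefore nonzero on the second node, which must lie in the same class.

The nodes of each component span its community subspace, because $M$ has rank $k$. Its membership matrix is sufficiently scattered, as one sees by padding $a$ with zeros. A component with one community is immediate. We may thus assume that the graph is connected and $k\ge2$.

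### C.2. Connections, lists and seeds

Let $F=\operatorname{span}\{\xi_j:j\in T\}$. For each pair of nodes on a common circuit modulo $F$, choose one such circuit. Let $\Pi(F)$ consist of their nonzero traces and the nodes in $F$.

**Lemma 3.** *For every partition of $T$ into two nonempty parts, some member of $\Pi(F)$ meets both parts.*

*Proof.* A shortest path between the parts has its interior outside $T$. If it consists of one node, that node suffices. Otherwise it is a circuit modulo $F$, so a circuit was chosen through its first and last nodes. By Lemma 2, the chosen circuit meets each part exactly once. Its trace therefore meets both. ∎

Call $\mathcal P\subset F$ *rich in $F$* if, for each $j\in T$, its members avoiding $j$ span $F\cap r_j^\perp$.

**Lemma 4.** *Let $F'\subset F$ be community subspaces, and let $\mathcal P$ be rich in $F$. Suppose that $F'+\operatorname{span}L=F$ and that no community is met by more than four members of $L$. Then a list for the step $F'\subset F$ can be computed in polynomial time.*

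*Proof.* List all hyperplanes of $F$ spanned by $F'$, all but at most four members of $L$, and at most three members of $\mathcal P$. Let $\xi_j\in F\setminus F'$. Then $F'$ and the members of $L$ avoiding $j$ span a subspace of codimension at most three in $F\cap r_j^\perp$. Richness supplies the missing vectors. ∎

Fix a node $y_0$. For each other node $y$, choose a circuit $C_y$ modulo $0$ through $y_0$ and $y$. The *candidate seeds* are the spans of the sets $C_y\cup C_{y'}$, with $y=y'$ allowed.

**Lemma 5.** *Some set $C_y\cup C_{y'}$ spans a community subspace and meets no community more than four times.*

*Proof.* If some $C_y$ spans a community subspace, apply Lemma 2. Otherwise, the count in that lemma shows that each $C_y$ meets a set $J_y$ of exactly $|C_y|$ communities, each twice. By minimality it is a single cycle.

Up to scale, there is then exactly one nonzero $a^y\in\mathbb R^{J_y}$ orthogonal to the memberships of $C_y$. It has no zero entry, since a zero would propagate around the cycle. Normalize $a^y_{j_0}=1$ at a fixed community $j_0$ met by $y_0$.

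If all the $a^y$ agreed on their common communities, they would define a nonzero $a$ with $M^\top a=0$. This contradicts Lemma 1, so some $a^y$ and $a^{y'}$ disagree.

A vector $a$ on $J_y\cup J_{y'}$ orthogonal to the memberships of both cycles equals $a_{j_0}a^y$ on $J_y$ and $a_{j_0}a^{y'}$ on $J_{y'}$. It must be zero. Thus the two cycles span a community subspace, and they meet each community at most four times. ∎

### C.3. The descent

Fix a nonzero community subspace $E$. We maintain a community subspace $F\supseteq E$, with community set $T$, and a set $\mathcal P$ of pairwise non-proportional vectors. The invariants are:

- **(I1)** Each $p\in\mathcal P$ is stored with an ear $\Lambda(p)$ of $F$ that consists of nodes and has trace $p$.
- **(I2)** $\mathcal P$ is rich in $F$ and contains $\Pi(F)$, up to scaling.

By Lemma 1, they hold initially with $F=\mathbb R^k$, $\mathcal P$ the set of nodes, and $\Lambda(p)=\{p\}$. By (I1) and Lemma 2, all members of $\mathcal P$ are thin.

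We stop if $F=E$. We also stop if four members of $\mathcal P\setminus E$ lie in a plane $K$, which is then a community subspace not contained in $E$. Otherwise,

$$|\mathcal P\setminus E|\le3\tbinom k2, \tag{5}$$

and we perform the following three steps.

**Step 1: choose the next subspace.** Consider a community subspace $F'$ with $E\subseteq F'\subsetneq F$. Let $T'$ be its community set, and write $J=T\setminus T'$ and $\mathcal Q=\mathcal P\setminus F'$.

We first show that $\mathcal Q$ contains an ear of $F'$. By Lemma 3, it contains some $p=\alpha\xi_i+\beta\xi_j$ with $i\in T'$, $j\in J$ and $\alpha\beta\ne0$. Richness expresses $\xi_j$ through members of $\mathcal P$ avoiding $i$. Split this expression as $\xi_j=q+q'$, where $q$ uses members of $\mathcal Q$ and $q'$ uses members in $F'$. Then

$$p-\beta q=\alpha\xi_i+\beta q'$$

lies in $F'\cap\operatorname{span}\mathcal Q$ and meets $i$. So (F1) provides an ear $L$.

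Start with $F'=E$. If $F'+\operatorname{span}L\ne F$, enlarge $F'$ by $L$ and repeat. Otherwise compute the list of Lemma 4. If the members of $\mathcal Q$ in some listed hyperplane contain an ear, enlarge $F'$ by that ear and repeat. By Lemma 2, $F'$ remains a proper community subspace of $F$.

After at most $k$ enlargements we have a list for $F'\subset F$, an ear $L\subseteq\mathcal Q$, and the property

$$\text{every ear of } F' \text{ in } \mathcal Q \text{ meets every community of } J. \tag{6}$$

Indeed, an ear avoiding $j\in J$ would lie in the listed hyperplane $F\cap r_j^\perp$.

**Step 2: describe the remaining ears.** We claim that at least one of the following holds.

- (a) Every ear in $\mathcal Q$ has at most three members.
- (b) The members of $\mathcal Q$ together meet only one community of $T'$.
- (c) $L$ is the only ear in $\mathcal Q$.

Put $d=|J|$. By (6) and Lemma 2, every ear has $d+1$ members. Suppose that (a) and (b) fail. Then $d\ge3$, and some $p,p'\in\mathcal Q$ meet distinct communities $i,i'\in T'$, respectively.

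The members of $\mathcal Q$ form a connected graph on $J$, because those of the circuit $L$ already do. Take a shortest path in this graph from the community of $J$ met by $p$ to the one met by $p'$. With $p$ and $p'$ it forms an ear. By (6) it visits all of $J$, say in the order $j_1,\dots,j_d$. Suppose that $\mathcal Q$ has a further member $q$.

*Case 1: $q$ meets just one community $j_t$ of $J$.* It forms one circuit with the part of the path from $p$ to $j_t$, and another with the part from $j_t$ to $p'$.

If $t=1$, the first circuit is $\{p,q\}$. It is an ear because $p$ and $q$ are not proportional, and it avoids $j_d$. The case $t=d$ is symmetric. If $1<t<d$, both circuits miss part of $J$. Both traces can vanish only if $q$ meets both $i$ and $i'$, which is impossible for a thin vector meeting $j_t$. Each possibility contradicts (6).

*Case 2: $q$ meets two communities of $J$.* Since the path is shortest, they are $j_t$ and $j_{t+1}$ for some $t$. As $d\ge3$, we may reverse the path if necessary so that $t+1<d$.

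The vector $q$ and the path member on the same pair span $\xi_{j_t}$ and $\xi_{j_{t+1}}$. Together with the earlier members and $p$, they span $\xi_i$. By (F1), these vectors contain an ear. It avoids $j_d$, again contradicting (6).

Thus $\mathcal Q$ is a single circuit, and (c) holds.

**Step 3: update the vectors.** Call an ear $C\subseteq\mathcal Q$ *selected* if $C=L$ or $|C|\le3$. Put $\Lambda(C)=\bigcup_{p\in C}\Lambda(p)$. Form $\mathcal P'$ from the following vectors, keeping one for each direction:

- the members of $\Pi(F')$;
- the members of $\mathcal P\cap F'$;
- for each selected $C$, the nonzero traces of the fundamental circuits of $\Lambda(C)$ modulo $F'$.

Invariant (I1) is clear for the new vectors. It also holds for $p\in\mathcal P\cap F'$. Indeed, $\Lambda(p)$ is dependent modulo $F'$, while its proper subsets are independent even modulo $F$.

To prove richness, fix $i\in T'$. By (I2) and (F1), $F'\cap r_i^\perp$ is spanned by traces of ears $C\subseteq\mathcal P$ of $F'$ whose members avoid $i$. The singleton ears are retained in $\mathcal P'$, and all others lie in $\mathcal Q$.

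In cases (a) and (c), those others are selected. In case (b), the trace of such a $C$ is a multiple of the one vertex $\xi_j$, $j\in T'$, that $\mathcal Q$ meets. Hence $j\ne i$, so $L$ also avoids $i$ and has the same trace. We may therefore take $C$ to be selected in all cases.

By (I1) and Lemma 2, every node of $\Lambda(C)$ avoids $i$. The trace of $C$ lies in $F'\cap\operatorname{span}\Lambda(C)$. By (F1), it is a combination of members of $\mathcal P'$ that avoid $i$. This proves (I2) for $(F',\mathcal P')$.

**Running time.** By (5), each round adds $O(n^2+nk^6)$ vectors, and there are at most $k$ rounds. We store community subspaces in reduced echelon form, which has polynomial bit length by Lemma 1. Every trace in $\mathcal P$ is computed directly from original nodes and one such subspace, so bit lengths do not accumulate.

In polynomial time, the descent therefore returns one of two things:

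- a community plane $K\not\subseteq E$; or
- a chain with lists from $E$ to $\mathbb R^k$, together with a rich set in $E$.

### C.4. Completing the proofs

Run the descent from the seed provided by Lemma 5. If it reaches $E$, apply Lemma 4 to $0\subset E$ with $L=C_y\cup C_{y'}$. This completes a listed chain.

If it returns a plane $K$, we can find the direction $\xi$ of a vertex in $K$. When $K\cap E\ne0$, that intersection is such a direction. Otherwise, Lemma 3 gives a thin vector in $\Pi(E\oplus K)$ with nonzero components in both summands. Its component in $K$ is a multiple of a vertex.

The first time this occurs, discard the seed and restart with $E=K$ and the chain $0\subset\operatorname{span}\xi\subset K$. On later occasions, extend the chain by

$$E\subseteq E+\operatorname{span}\xi\subseteq E+K,$$

omitting repetitions, and restart with $E+K$. These steps are one-dimensional, so each list consists of the smaller subspace alone. After the first restart, $\dim E$ increases every time. Within $k$ restarts the descent reaches $E$, and we have a listed chain of polynomial size. Theorem 2 then returns the true simplex.

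We do not know which candidate seed is valid, so we try all $O(n^2)$ of them. A run is abandoned if a step fails or if it exceeds the polynomial time bound for a valid seed. Outputs that are not enclosing simplices are discarded. The true simplex is among those remaining, and by Theorem 1 it alone has least volume. This proves Theorem 3. ∎

For Corollary 1, each entry of $\widehat Y$ averages $|\mathcal S_0|$ independent Bernoulli variables. Hoeffding's inequality and a union bound show that all errors are below $1/(2q^2)$, except with probability at most

$$2nk\exp\!\big(-|\mathcal S_0|/(2q^4)\big)\le\eta .$$

Distinct fractions with denominators at most $q$ differ by at least $1/q^2$. Rounding therefore recovers $Y$, and Theorem 3 applies. ∎

## D. Proof of Theorem 4

Unless NP = RP, no randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula (Valiant & Vazirani, 1986).

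Write such a formula with AND and NOT gates. Over $\{0,1\}$, encode $z=x\wedge y$ by $x+y=2z+z'$ with a new variable $z'$. Encode $z=\neg x$ by $x+z=1$, and set the output to one. Changing to $\pm1$ variables gives an integer system

$$Gu=b$$

with exactly one solution $\sigma\in\{\pm1\}^m$. It has at most $m$ equations, and its coefficients have absolute value at most two.

For every $u\in[-1,1]^m$,

$$m-\|u\|^2+\|Gu-b\|_1\ge\frac{\|u-\sigma\|_1}{4m}. \tag{7}$$

To see this, let $\sigma'$ be a sign vector nearest to $u$. Then $m-\|u\|^2\ge\|u-\sigma'\|_1$, which settles the case $\sigma'=\sigma$. Otherwise $\sigma'$ violates an integer equation, so $1\le2\|u-\sigma'\|_1+\|Gu-b\|_1$. The left side of (7) is then at least $1/2$, and the right side is at most $1/2$.

### D.1. The hubs

Index the hubs by the integers modulo $2m+1$, and define the matrix $\Theta(u)$ by

$$\Theta(u)e_j=\sum_{l=1}^mu_l(e_{j+l}-e_{j-l}).$$

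It is skew-symmetric, with zero row and column sums. Put

$$\delta=\frac1{48m^3},\qquad \gamma=\frac{\delta^2}{8m},\qquad U=I+\delta\Theta(\sigma),\qquad w^j(u)=e_j+\delta\Theta(u)e_j .$$

Skew-symmetry shows that $U$ is nonsingular and $\|U^{-1}\|\le1$.

**Lemma 6.** *For $u\in[-1,1]^m$,*

$$g\big(U^{-1}w^j(u)\big)\ge\gamma\|u-\sigma\|_1-\delta^2\|Gu-b\|_1 .$$

*Proof.* Let $d=u-\sigma$ and $a=U^{-1}w^j(u)=e_j+\delta U^{-1}\Theta(d)e_j$. Then $\mathbf 1^\top a=1$. We have

$$U^{-1}=I-\delta\Theta(\sigma)+\delta^2\Theta(\sigma)^2U^{-1},\qquad\|\Theta(\sigma)\|\le2m .$$

Moreover, $e_j^\top\Theta(d)e_j=0$, $-e_j^\top\Theta(\sigma)\Theta(d)e_j=2\sigma^\top d$ and $\|\Theta(d)e_j\|^2=2\|d\|^2$. Hence

$$\begin{aligned}\|a\|^2&\le1+4\delta^2\sigma^\top d+2\delta^2\|d\|^2+12m^2\delta^3\|d\|_1\\&=1-2\delta^2(m-\|u\|^2)+2\gamma\|d\|_1 .\end{aligned}$$

Now use $g(a)=1-\|a\|\ge(1-\|a\|^2)/2$ and (7). ∎

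### D.2. The construction

Consider the following system in $w\in\mathbb R^{2m+1}$ and, for each hub $j$, unknowns $\lambda_j\in\mathbb R$ and $\theta^j\in\mathbb R^m$:

$$w=\sum_j\big(\lambda_je_j+\delta\Theta(\theta^j)e_j\big),\qquad G\theta^j=\lambda_jb,\qquad\lambda_j\pm\theta^j_l\ge0 . \tag{8}$$

Introduce unknowns for partial sums, so that each equation involves between one and three unknowns other than $w$. Collect all unknowns other than $w$ in a vector $z$. Replace each equation by two inequalities. Every constraint now reads

$$\ell(w)+\sum_i\alpha_iz_i\ge0, \tag{9}$$

with $\ell$ linear and between one and three nonzero $\alpha_i$.

Let $z^j(u)$ be obtained by setting $\lambda_j=1$ and $\theta^j=u$, setting the other $\lambda$'s and $\theta$'s to zero, and evaluating the partial sums. Abbreviate $w^j=w^j(\sigma)$ and $z^j=z^j(\sigma)$. Each $(w^j,z^j)$ satisfies the system. Put $Z=\sum_jz^j$.

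Below, $O^*(\cdot)$ hides a factor bounded by a fixed polynomial in $m$. This bound does not depend on $\sigma$ or on two integers $H\ge\Omega\ge1$, which we choose later. We require $H\ge2\|Z\|_\infty$, noting that $\|Z\|_\infty=O^*(1)$. Let $N=\Omega H$.

For each $z_i$, create $2N$ coordinates $s^+_{i,t}$ and $s^-_{i,t}$, with $t=1,\dots,N$. They represent copies of $z_i$ and of $-z_i$. Let $k$ be the dimension of the space of pairs $(w,s)$. The nodes are the following linear forms on this space:

- $s^+_{i,t}+s^-_{i,t'}$, for all $i,t,t'$;
- $\ell(w)+\sum_i|\alpha_i|\,s^{\operatorname{sgn}\alpha_i}_{i,t_i}$, for every constraint (9) and every choice of copies $t_i$.

The communities correspond to the following basis of the space:

- for each hub $j$, the vector $\rho_j$ with $w=w^j$ and $s^\pm_{i,t}=\pm z^j_i$;
- for each coordinate $s^\pm_{i,t}$, its unit vector multiplied by $H\mp Z_i>0$.

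We call the latter communities *auxiliary*. Since $U\mathbf 1=\mathbf 1$, the basis vectors sum to $h=(\mathbf 1,H\mathbf 1)$, which does not depend on $\sigma$. Define the membership of node $y$ in community $\rho$ by

$$M_{\rho y}=y(\rho)/y(h).$$

Every node is nonnegative on every basis vector, and positive on some auxiliary vector. So $y(h)>0$, and the columns of $M$ are probability vectors.

Each column has at most three nonzeros:

- A node $s^+_{i,t}+s^-_{i,t'}$ meets two auxiliary communities and no hub.
- A node arising from an equation meets at most three auxiliary communities and no hub.
- A node arising from $\lambda_j\pm\theta^j_l\ge0$ meets two auxiliary communities and at most the hub $j$.

Complete $h$ to a basis with $k-1$ unit vectors, placing $h$ last. The column of $\widetilde Y$ for node $y$ lists the values of $y/y(h)$ on this basis. It can be computed without $\sigma$. A change of basis gives $\widetilde Y=\widetilde\Xi M$, where $\widetilde\Xi$ is nonsingular with last row $\mathbf 1^\top$.

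### D.3. The memberships are sufficiently scattered

Suppose that $M^\top a\ge0$. Then every node is nonnegative at $(w,s)=\sum_\rho a_\rho\rho$.

Replace each $s^\pm_{i,t}$ by its minimum over $t$. All nodes remain nonnegative, because we included every choice of copies. Let $a^0$ be the coordinates of the new point in the community basis. Then $a-a^0\ge0$. Since $g$ is superadditive and nonnegative on nonnegative vectors, $g(a)\ge g(a^0)$.

It suffices to prove that $g(a^0)\ge0$, with equality only if $a^0\ge0$. For then $g(a)=0$ forces $a\ge0$, and a nonnegative vector with $g(a)=0$ is a multiple of a coordinate vector.

**Approximate feasibility.** Write the two minima for index $i$ as $\zeta_i\pm z_i$. The first family of nodes gives $\zeta_i\ge0$. Put $\varepsilon=\sum_i\zeta_i$. The second family gives

$$\ell(w)+\sum_i\alpha_iz_i\ge-\sum_i|\alpha_i|\zeta_i .$$

Thus (8) and the partial-sum equations hold with error $O^*(\varepsilon)$.

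Let $\mu_j=\max(\lambda_j,0)$. Clip $\theta^j$ to $[-\mu_j,\mu_j]^m$, and write the result as $\mu_ju^j$ with $u^j\in[-1,1]^m$. These changes have size $O^*(\varepsilon)$. Therefore

$$(w,z)=\sum_j\mu_j\big(w^j(u^j),z^j(u^j)\big)+O^*(\varepsilon),\qquad\sum_j\mu_j\|Gu^j-b\|_1=O^*(\varepsilon). \tag{10}$$

Set $D=\sum_j\mu_j\|u^j-\sigma\|_1$.

**Hub coordinates.** These form the vector $U^{-1}w$. The function $g$ is superadditive, positively homogeneous and $O^*(1)$-Lipschitz on $\mathbb R^{2m+1}$. Lemma 6 and (10) give

$$g(U^{-1}w)\ge\gamma D-O^*(\varepsilon). \tag{11}$$

**Auxiliary coordinates.** Define $z'=z-\sum_j(U^{-1}w)_jz^j$. This is a linear function of $(w,z)$, of norm $O^*(1)$, and it vanishes at every $(w^j,z^j)$. By (10),

$$\|z'\|_1=O^*(D+\varepsilon).$$

The auxiliary coordinates of $a^0$ are the numbers $(\zeta_i\pm z'_i)/(H\mp Z_i)$, each repeated $N$ times. Their sum is

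$$N\sum_i\frac{2H\zeta_i+2Z_iz'_i}{H^2-Z_i^2}\ \ge\ 2\Omega\varepsilon-O^*(\Omega/H)(D+\varepsilon). \tag{12}$$

Their Euclidean norm is at most

$$O^*(\sqrt N/H)(D+\varepsilon)=O^*\big(\sqrt{\Omega/H}\big)(D+\varepsilon). \tag{13}$$

**Choice of parameters.** Combine (11)–(13) with the triangle inequality. For some integer $\kappa\ge1$ given by a fixed polynomial in $m$,

$$g(a^0)\ge\gamma D+(2\Omega-\kappa)\varepsilon-\kappa\sqrt{\Omega/H}\,(D+\varepsilon).$$

Choose $\Omega=\kappa$. Then choose $H$ polynomially large, so that the earlier requirements hold and $\kappa\sqrt{\Omega/H}\le\gamma/2$. We obtain

$$g(a^0)\ge\tfrac\gamma2(D+\varepsilon)\ge0 .$$

If $g(a^0)=0$, then $D=\varepsilon=0$. By (10), the new point is $\sum_j\mu_j\rho_j$, so $a^0\ge0$. Hence $M$ is sufficiently scattered.

### D.4. Reading off the assignment

Both $N$ and the number of nodes, $O^*(N^3)$, are polynomial in $m$. Every $y(\rho)$ and $y(h)$ is a polynomially bounded integer multiple of $\delta^2$. Since $k\ge m$, the entries of $M$ have denominators polynomial in $k$.

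Suppose that an algorithm returns $M$ up to a row permutation. By Lemma 1, the nodes span all linear forms. The equations $y(\rho)=y(h)M_{\rho y}$ therefore determine every basis vector $\rho$. The nonzero $w$-parts of these vectors are the columns $e_j+\delta\Theta(\sigma)e_j$ of $U$. In any one of them, the entry equal to one identifies $j$, and the next $m$ entries in cyclic order are $\delta\sigma$.

We have thus found the unique satisfying assignment in polynomial time, which implies NP = RP. ∎
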